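# A half-logarithmic law for deterministic self adaptive methods for variational inequality and demicontractive fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of not knowing $\kappa$ when solving a monotone Lipschitz variational inequality together with a common fixed point problem for multivalued $\kappa$-demicontractive mappings that satisfy the endpoint condition. Suppose that a solution lies within distance $R$ of the starting point, let $\varepsilon\le R$ be the target residual, and put $K=4R^2/((1-\kappa)\varepsilon)^2$. If $\kappa$ is known, the optimal deterministic method in infinite dimension has $\lfloor K\rfloor$ unsuccessful rounds of evaluations in the worst case. Let $\lambda$ be any continuous increasing function with $\lambda(\lambda(x))=\log x$ for large $x$. We construct a deterministic method that knows neither $\kappa$ nor $R$ and needs $K+O(\lambda(K)\log^3K)$ rounds. In infinite dimension and for each $\delta\in(0,1)$, every deterministic method, even one that knows $R$, needs $K+\lambda(K)^{1-\delta}$ rounds for some arbitrarily large $K$. The additive cost is therefore below every power of $K$, but it is not polylogarithmic. The same law holds for deterministic Lipschitz convex minimization when the number of iterations is not known in advance.

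**Keywords:** variational inequality, demicontractive mappings, self adaptive algorithm, lower complexity bound, anytime method, half-iterate of the logarithm

**MSC:** 47J25, 65K15, 90C25, 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz. Write $VI(C,A)$ for the set of $p\in C$ with $\langle Ap,z-p\rangle\ge0$ for all $z\in C$. Given multivalued $\kappa$-demicontractive mappings $S_1,\dots,S_m$ with fixed point sets $F(S_i)$, we seek a point of
$$\Gamma=VI(C,A)\cap\bigcap_{i=1}^mF(S_i).$$

Building on the extragradient method of Korpelevich [1] and its half-space version by Censor et al. [2], Jolaoso et al. [3] proposed the following scheme.

**Algorithm 1.1.** (*Self adaptive inertial subgradient extragradient algorithm*)
$$\begin{cases}u_n=x_n+\alpha_n(x_n-x_{n-1}),\\ w_n=P_C(u_n-\mu_nAu_n),\quad y_n=P_{Q_n}(u_n-\mu_nAw_n),\\ z_n=\beta_{n,0}y_n+\sum_{i=1}^m\beta_{n,i}v_{n,i},\quad v_{n,i}\in S_iy_n,\\ x_{n+1}=\delta_n\xi f(x_n)+(I-\delta_nD)z_n.\end{cases}$$

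Here $Q_n$ is a half-space containing $C$, the last line is a viscosity step, and $\mu_n$ comes from a line search. Because of the line search, the strong convergence theorem of [3] needs no estimate of $L$. It does assume
$$\liminf_{n\to\infty}(\beta_{n,0}-\kappa)\beta_{n,i}>0,\qquad i=1,\dots,m,\tag{1}$$
a type of condition that goes back to [4, 5]. This restriction is easy to violate. The mappings in the numerical section of [3] have constants $12/25,\ 32/49,\dots$, tending to $1$, while the weights of Example 4.1 there satisfy $\beta_{n,0}\to1/2$. Together they violate (1) when $m\ge2$.

The inequality that defines $\kappa$ involves an unknown fixed point, so a line search cannot check it. This leads to our question:

*How many additional evaluations does a method need if it must adapt to the demicontractive constant as well as to the Lipschitz constant?*

The closest quantitative results concern the minimization of a $G$-Lipschitz convex function with a minimizer within distance $R$. For a prescribed number $N$ of queries, the optimal error is exactly $GR/\sqrt{N+1}$ [6, 7]. Zamani and Glineur [8] showed that no single stepsize sequence gives the last subgradient iterate this error for every $N$. Zoll and Grimmer [9] extended the conclusion to fixed-step methods. Zhu et al. [10] obtained the leading constant $1.0285$, approximately, for an averaged subgradient method that does not know $N$.

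For unknown $R$, Carmon and Hinder [11, 12] lose a doubly logarithmic factor, and they noted in [12] that they knew of no general lower bound in the noiseless setting. The lower bound of Mishchenko and Defazio [13] for exponentially bounded methods concerns small $N$.

We answer the question for deterministic methods. With $K$ the optimal count for known $\kappa$, the additional cost is $\lambda(K)^{1+o(1)}$, in the sense of Theorem 3.7, where $\lambda\circ\lambda=\log$. If $\kappa$ is confined to a fixed interval bounded away from $1$ and $R$ is unknown, the cost drops to $\Theta(\log K)$ (Theorem 3.9). The proofs also determine the cost of an unknown $N$ in convex minimization (Theorem 4.1).

Informally, $\lambda$ arises as follows. If a method may waste $g(T)$ evaluations on problems of size $T$, it can afford to rule out about $g(T)$ scales. These scales reach problems of size about $e^{g(T)}$. The method must be able to neglect all larger problems for about $T$ steps. Hence $g(e^{g(T)})\approx T$, which says $g\circ g\approx\log$.

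Several ingredients are borrowed. We project the starting point onto all accumulated cuts, as in the shrinking projection method [14]. We average over a continuum of candidates, in the spirit of Cover [15], and combine several such averages by a logarithmic barrier, a device used to combine online algorithms in [16]. The lower bound builds on the resisting oracle of Nemirovski and Yudin [6].

## 2 Preliminaries

We take the starting point to be the origin and write $r_+=\max\{r,0\}$. The letter $c$ denotes a positive absolute constant, which may change from line to line. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Pompeiu–Hausdorff metric $\mathcal H$.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $S:H\to CB(H)$ is *$\kappa$-demicontractive* if $F(S)=\{p:p\in Sp\}$ is nonempty and
$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+\kappa\operatorname{dist}(x,Sx)^2\qquad(x\in H,\ p\in F(S)).$$

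As in [3], we assume the endpoint condition $S_ip=\{p\}$ for $p\in F(S_i)$. We also assume that $\Gamma$ contains a point of norm at most $R$.

**Definition 2.2.** Fix $\varepsilon>0$, $\bar\mu>0$, $\tau\in(0,1)$ and $\eta\in(0,\sqrt3/2]$. A *test* at $x\in H$ returns arbitrary points $v_i\in S_ix$, $i=1,\dots,m$. It also finds the largest $\mu\in\{\bar\mu,\bar\mu\tau,\bar\mu\tau^2,\dots\}$ for which
$$w=P_C(x-\mu Ax)\quad\text{satisfies}\quad\mu\|Ax-Aw\|\le\eta\|x-w\|.$$
The test *succeeds* if $\|x-w\|<\varepsilon$ and $\|x-v_i\|<\varepsilon$ for all $i$. A *deterministic method* chooses each test point as a function of the data returned by earlier tests. We let $N$ be the number of failed tests before the first success, and we put
$$K=\frac{4R^2}{(1-\kappa)^2\varepsilon^2}.$$

A test uses one line search and one evaluation of each $S_i$, as does an iteration of Algorithm 1.1.

**Lemma 2.3.** *A failed test at $x$ yields, without knowledge of $\kappa$ or $L$, a unit vector $e$ such that $\langle e,p-x\rangle\ge(1-\kappa)\varepsilon/2$ for all $p\in\Gamma$.*

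*Proof.* Suppose that $\|v_i-x\|\ge\varepsilon$. The endpoint condition gives $\|v_i-p\|^2\le\|x-p\|^2+\kappa\|v_i-x\|^2$, that is,
$$2\langle v_i-x,p-x\rangle\ge(1-\kappa)\|v_i-x\|^2.$$
Take $e=(v_i-x)/\|v_i-x\|$.

Otherwise $\|x-w\|\ge\varepsilon$, and we use the direction $z=x-w-\mu(Ax-Aw)$ of Solodov and Tseng [17]. Adding the inequalities $\langle x-\mu Ax-w,w-p\rangle\ge0$ and $\mu\langle Aw,w-p\rangle\ge0$ gives $\langle z,w-p\rangle\ge0$. Since $\|z-(x-w)\|\le\eta\|x-w\|$, we have $z\ne0$ and
$$2\langle z,x-p\rangle\ge2\langle z,x-w\rangle\ge\|z\|^2+\tfrac14\|x-w\|^2\ge\|z\|\,\|x-w\|.$$
Take $e=-z/\|z\|$. $\square$

Conversely, every finite consistent system of such cuts comes from a well behaved mapping.

**Lemma 2.4.** *Let $x_1,\dots,x_t$ be distinct, and let $e_i$ be unit vectors with $\langle e_i,p-x_i\rangle\ge(1-\kappa)\varepsilon/2$. There is a $\kappa$-demicontractive $C^\infty$ mapping $S:H\to H$ with $F(S)=\{p\}$ and $Sx_i=x_i+\varepsilon e_i$, such that $z_n-Sz_n\to0$ implies $z_n\to p$. In particular, $I-S$ is demiclosed at zero.*

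*Proof.* Put $y_i(x)=\langle e_i,p-x\rangle/\langle e_i,p-x_i\rangle$. Choose disjoint closed balls $B_i$ centred at $x_i$ on which $y_i\ge1/2$. Choose smooth $\psi_i:H\to[0,1]$ vanishing outside $B_i$, with $\psi_i(x_i)=1$. Set $Sx=x+V(x)$, where
$$V(x)=\sum_i\psi_i(x)\,\varepsilon y_i(x)e_i+\Big(1-\sum_i\psi_i(x)\Big)(p-x).$$
The set $\{v:2\langle v,p-x\rangle\ge(1-\kappa)\|v\|^2\}$ is convex and contains $p-x$ and each $\varepsilon y_i(x)e_i$. It therefore contains $V(x)$, which is the demicontractive inequality at $p$.

On $B_i$ we have $\langle e_i,V(x)\rangle\ge(1-\kappa)\varepsilon/4$. Outside the balls, $V(x)=p-x$. Since $p$ lies in no $B_i$, the remaining assertions follow. $\square$

A problem with $C=H$, $A=0$, $m=1$ and $S_1$ as in Lemma 2.4 will be called a *smooth problem*. Its data satisfy the hypotheses of [3, Theorem 3.8].

A *strategy* is a rule that chooses $x_t\in H$ from previously received unit vectors $e_1,\dots,e_{t-1}$. A *play* $x_1,e_1,\dots,x_t,e_t$ *admits* the pair $(p,\gamma)$ if
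$$\langle e_i,p-x_i\rangle\ge\gamma\qquad(i=1,\dots,t).$$

**Remark 2.5.**

(i) Every deterministic method defines a strategy. Run it with $C=H$, $A=0$ and $m=1$, and answer the test at $x_t$ by $x_t+\varepsilon e_t$. If the point was tested before, repeat the earlier answer instead. Suppose a play of length $t$ admits $(p,(1-\kappa)\varepsilon/2)$. Then Lemma 2.4, applied to the first occurrence of each point, gives a smooth problem with $\Gamma=\{p\}$ on which $N\ge t$.

(ii) Suppose $\gamma=(1-\kappa)\varepsilon/2$ is known. The rule $x_1=0$, $x_{t+1}=x_t+\gamma e_t$ gives $\|x_{t+1}-p\|^2\le\|x_t-p\|^2-\gamma^2$, so $N\le K$. In infinite dimension, any strategy can be given $\lfloor K\rfloor$ orthonormal answers with $e_t\perp x_t$, and this play admits $(\gamma\sum_te_t,\gamma)$. By this classical argument, the optimal worst-case value of $N$ for known $\kappa$ is exactly $\lfloor K\rfloor$.

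**Definition 2.6.** A *half-logarithm* is a continuous strictly increasing function $\lambda:[0,\infty)\to[0,\infty)$ such that $\lambda(\lambda(x))=\log x$ for all large $x$.

Such functions exist: for large $x$, one may invert Kneser's half-iterate of the exponential [18]. We fix any one of them.

**Lemma 2.7.** *As $x\to\infty$, we have $\lambda(x)=x^{o(1)}$ and $\log x=\lambda(x)^{o(1)}$.*

*Proof.* Clearly $\lambda$ is unbounded. For large $x$, the function $u(x)=x-\lambda(x)$ is positive, since $\lambda(x)\ge x$ would imply $\log x\ge x$. Evaluating the third iterate of $\lambda$ in two ways gives $\lambda(\log x)=\log\lambda(x)$. Hence, for all $x$ beyond some $x_*$,
$$u(e^x)=e^x-e^{\lambda(x)}\ge e^{\lambda(x)}u(x)\ge2u(x).$$
As $u$ has a positive minimum on $[x_*,e^{x_*}]$, it follows that $u(x)\to\infty$. Thus $\lambda(x)/x=e^{-u(\log x)}\to0$, and so
$$\frac{\log\lambda(x)}{\log x}=\frac{\lambda(\log x)}{\log x}\to0.$$
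This is the first assertion. Replacing $x$ by $\lambda(x)$ gives the second. $\square$

The upper bounds rest on the following one-dimensional alternative.

**Lemma 2.8.** *Let $I=[s_*,\infty)$, and let $D:I\to(0,\infty)$ be continuous and convex, with $D(s)\to\infty$ as $s\to\infty$. Put $d=\min D$. Then, with integrals taken over $I$,*
$$\frac1{16d}\le\frac{\int D^{-3}}{\int D^{-2}}\le\frac1d.\tag{2}$$
*Suppose also that $d\ge2^{32}$, and that $Z$ is continuous with $|Z-\ell|\le\sqrt D$ for some affine function $\ell$. Put $U=(1-Z)_+^2$. Then at least one of the following holds:*
$$\int(D+U-1)^{-2}\le\int D^{-2}+4\int ZD^{-3},\tag{3}$$
$$\int(D+U)^{-2}\le(1-2^{-10})\int D^{-2}.\tag{4}$$

*Proof.* Let $D(s_0)=d$, and let $h>0$ be the length of the interval $J=\{D\le2d\}$. If $D(s)\le yd$ with $y\ge1$, convexity gives $s_0+(s-s_0)/y\in J$. So $\{D\le yd\}$ has length at most $yh$, and
$$|s-s_0|\le\frac{hD(s)}d,\qquad\int D^{-2}\le\frac1{d^2}\int_1^\infty2y^{-3}\,yh\,dy=\frac{2h}{d^2}.\tag{5}$$
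Since $\int D^{-3}\ge h/(8d^3)$ and $D\ge d$, we obtain (2).

**Case A:** $Z\ge-D/8$ on $I$. Put $y=4Z/D\ge-1/2$. Taylor's formula gives $(1+y)^{-1/2}\le1-y/2+3y^2$. Where $Z\le1$, we therefore have
$$1+\frac{U-1}D=1-\frac y2+\frac{Dy^2}{16}\ge(1+y)^{-1/2},$$
that is,
$$(D+U-1)^{-2}\le D^{-2}+4ZD^{-3}.\tag{6}$$
Increasing $Z$ beyond $1$ leaves the left side unchanged and increases the right side. So (6) holds throughout $I$, and (3) follows.

**Case B:** $Z<-D/8$ somewhere. Then $M=\sup_I|\ell|/D$ is at least $1/16$, and it is finite by (5). On the set $E=\{\ell\le-2\sqrt D\}$ we have $U\ge D$. If $\int_ED^{-2}\ge h/(384d^2)$, then by (5)
$$\int(D+U)^{-2}\le\int D^{-2}-\frac34\int_ED^{-2}\le(1-2^{-10})\int D^{-2},$$
which is (4).

Assume now that $\int_ED^{-2}<h/(384d^2)$, and put $\ell^*=\max_J|\ell|$. The slope of $\ell$ has modulus at most $2\ell^*/h$. Hence $\int_J|\ell|\ge\ell^*h/4$. By (5) we also have $|\ell|\le3\ell^*D/d$ on $I$, so $\ell^*\ge Md/3$. It follows that
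$$\int|\ell|D^{-3}\ge\frac{Mh}{96d^2}.$$
Moreover, $(-\ell)_+\le MD\,\mathbf 1_E+2\sqrt D$ and
$$Z-1\ge\ell-2\sqrt D=|\ell|-2(-\ell)_+-2\sqrt D.$$
Therefore
$$\int(Z-1)D^{-3}\ge\frac{Mh}{96d^2}-\frac{2Mh}{384d^2}-6\int D^{-5/2}\ge\frac h{d^2}\Big(\frac1{3072}-\frac{12}{\sqrt d}\Big)\ge0.$$
Finally, (6) with $Z=1$ gives $(D+U-1)^{-2}\le(D-1)^{-2}\le D^{-2}+4D^{-3}$. Integrating and using $\int D^{-3}\le\int ZD^{-3}$ proves (3). $\square$

## 3 Main results

We first state the algorithm and bound the length of its plays. We then construct the hard examples and combine the two estimates.

The variable $s\ge1$ represents a candidate value of $1/(1-\kappa)$. After a play of length $t$, put
$$\varphi_t(s)=\inf\{\|q\|^2:\ \langle e_i,q-sx_i\rangle\ge1\ \text{for } i=1,\dots,t\},$$
with $\inf\emptyset=\infty$. On $I_t=\{s\ge1:\varphi_t(s)<\infty\}$, let $q_t(s)$ be the unique minimizer. Let $\beta=2^{35}$.

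**Algorithm 3.1.**

**Step 0:** Choose $\nu\in\{1,\infty\}$, integers $0=T_0<T_1<T_2<\cdots$ with $T_1\ge2$, and numbers $1\le\sigma_1\le\sigma_2\le\cdots$. Set $t=0$.

**Step 1:** Find $j$ with $T_{j-1}\le t<T_j$. For positive integers $k\le\nu$, put
$$G_{k,t}(s)=\varphi_t(s)+\frac s{\sigma_k}+T_{k-1},\qquad g_{k,t}=\min_{s\ge1}G_{k,t}(s),\qquad g_t=\min_kg_{k,t}.$$
Let $\mathcal K_t=\{k:g_{k,t}\le T_j\}$. If $\mathcal K_t=\emptyset$, set $x_{t+1}=0$ and go to Step 4.

**Step 2:** Let $\theta_t$ be the smallest maximizer on $(-\infty,g_t)$ of
$$\Psi_t(\theta)=\theta-\beta\sum_{k\in\mathcal K_t}\log W_{k,t}(\theta),\qquad W_{k,t}(\theta)=\int_{I_t}(G_{k,t}(s)-\theta)^{-2}\,ds.$$

**Step 3:** Compute
$$\omega_t(s)=\sum_{k\in\mathcal K_t}\frac{(G_{k,t}(s)-\theta_t)^{-3}}{W_{k,t}(\theta_t)},\qquad x_{t+1}=\frac{\int_{I_t}\omega_t(s)q_t(s)\,ds}{\int_{I_t}\omega_t(s)\,s\,ds}.$$

**Step 4:** Test the point $(\varepsilon/2)x_{t+1}$, and stop if the test succeeds. Otherwise take $e_{t+1}$ from Lemma 2.3, increase $t$ by one and return to Step 1.

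Steps 1–3 form a strategy, which we analyse against arbitrary unit vectors $e_t$. We use two choices of parameters:

- (P1) $\nu=\infty$, $T_j=2^j$ for $j\ge1$, and $\sigma_k=\exp\lambda(2^{k-2})$;
- (P2) $\nu=1$, $T_j=2^{2^j}$ for $j\ge1$, and $\sigma_1=1$.

Neither involves $L$, $\kappa$ or $R$. We call the range $T_{j-1}\le t<T_j$ the $j$th *epoch*. Since $g_{k,t}>T_{k-1}$, in this epoch we have $\mathcal K_t\subset\{1,\dots,n_j\}$, where $n_j=\min\{j,\nu\}\le T_j$.

**Lemma 3.2.** *Suppose that $I_t\neq\emptyset$.*

(i) *$I_t$ is a closed half-line, $\varphi_t$ is convex, and $\varphi_t$ and $q_t$ are continuous on $I_t$. Moreover, $\varphi_t(rs)\le r^2\varphi_t(s)$ for $r\ge1$.*

(ii) *If $s_k$ minimizes $G_{k,t}$, then $\|q_t(s)-q_t(s_k)\|^2\le G_{k,t}(s)-g_{k,t}$ on $I_t$.*

(iii) *On $I_t$ we have $\varphi_{t+1}\ge\varphi_t+(1-Z)_+^2$, where $Z(s)=\langle e_{t+1},q_t(s)-sx_{t+1}\rangle$.*

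*Proof.* (i) We may restrict $q$ to the span of $e_1,\dots,e_t$. The feasible pairs $(q,s)$ then form a finite-dimensional polyhedron, which is mapped into itself by multiplication by any $r\ge1$. This gives the assertions about $I_t$ and $\varphi_t(rs)$. The function $\varphi_t$ is convex and lower semicontinuous on an interval, hence continuous there. Continuity of $q_t$ follows from compactness and uniqueness of the minimizer.

(ii) The pair $(q_t(s_k),s_k)$ minimizes $\|q\|^2+s/\sigma_k$ on the polyhedron. Thus
$$2\langle q_t(s_k),q_t(s)-q_t(s_k)\rangle+(s-s_k)/\sigma_k\ge0,$$
which rearranges to (ii).

(iii) Let $q$ be feasible for $\varphi_{t+1}(s)$. The projection inequality gives $\|q\|^2\ge\varphi_t(s)+\|q-q_t(s)\|^2$. The new constraint gives $\langle e_{t+1},q-q_t(s)\rangle\ge1-Z(s)$. These two inequalities prove (iii). $\square$

**Lemma 3.3.** *Let $t$ lie in the $j$th epoch, with $\mathcal K_t\ne\emptyset$. Then Steps 2 and 3 are well defined, and $g_{k,t}-\theta_t\ge2^{32}$ for $k\in\mathcal K_t$. The number $\Phi_t=\Psi_t(\theta_t)$ satisfies*
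$$|\Phi_t-g_t|\le c\,n_j\log(\sigma_{n_j}T_j).\tag{7}$$

*Proof.* All the integrals converge, because $G_{k,t}(s)\ge s/\sigma_k$ and $\|q_t(s)\|=O(s)$. Let $k\in\mathcal K_t$, and let $s_k\ge1$ minimize $G_{k,t}$. Lemma 3.2(i) gives $G_{k,t}(rs_k)\le r^2g_{k,t}$ for $r\ge1$, so
$$W_{k,t}(\theta)\ge\int_1^2(r^2g_{k,t}-\theta)^{-2}\,dr\ge(4T_j-\theta)^{-2}.\tag{8}$$
The last bound shows that $\Psi_t(\theta)\to-\infty$ as $\theta\to-\infty$. The middle term tends to infinity as $\theta\uparrow g_t$ when $g_{k,t}=g_t$, so $\Psi_t\to-\infty$ at that end too. Hence $\theta_t$ exists.

Put $D_k=G_{k,t}-\theta_t$. The equation $\Psi_t'(\theta_t)=0$ reads
$$2\beta\sum_{k\in\mathcal K_t}\frac{\int D_k^{-3}}{\int D_k^{-2}}=1.$$
By (2), it follows that $g_{k,t}-\theta_t\ge\beta/8=2^{32}$ for each $k\in\mathcal K_t$, and that $g_t-\theta_t\le2\beta n_j$. In particular $\theta_t\ge-2\beta n_j$, and (8) gives
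$$\Phi_t\le g_t+2\beta n_j\log(4T_j+2\beta n_j).$$

For $\theta=g_t-1$ we have $G_{k,t}(s)-\theta\ge1+(s/\sigma_k-T_j)_+$, so $W_{k,t}(\theta)\le\sigma_k(T_j+1)$. Therefore
$$\Phi_t\ge g_t-1-\beta n_j\log\big(\sigma_{n_j}(T_j+1)\big).$$
Since $T_j\ge\max\{2,n_j\}$, these two estimates give (7). $\square$

**Lemma 3.4.** *If $\mathcal K_{t+1}=\mathcal K_t\ne\emptyset$, then $\Phi_{t+1}\ge\Phi_t+1$.*

*Proof.* Let $Z$ be as in Lemma 3.2(iii), and let $U=(1-Z)_+^2$. Then $I_{t+1}\subset I_t$ and $G_{k,t+1}\ge G_{k,t}+U$. Step 3 ensures that $\int\omega_tZ=0$, whatever $e_{t+1}$ is.

By Lemmas 3.2(ii) and 3.3, we may apply Lemma 2.8 for each $k\in\mathcal K_t$, with
$$D=D_k=G_{k,t}-\theta_t,\qquad \ell(s)=\langle e_{t+1},q_t(s_k)-sx_{t+1}\rangle.$$

Suppose (4) holds for some $k$. At $\theta=\theta_t$, none of the integrals $W$ increases from time $t$ to time $t+1$, and one is multiplied by at most $1-2^{-10}$. Thus
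$$\Phi_{t+1}\ge\Psi_{t+1}(\theta_t)\ge\Phi_t+2^{-10}\beta\ge\Phi_t+1.$$

Otherwise (3) holds for every $k\in\mathcal K_t$. We have $\theta_t+1<g_t\le g_{t+1}$. Using $\log y\le y-1$, we get
$$\sum_{k\in\mathcal K_t}\log\frac{W_{k,t+1}(\theta_t+1)}{W_{k,t}(\theta_t)}\le4\sum_{k\in\mathcal K_t}\frac{\int ZD_k^{-3}}{W_{k,t}(\theta_t)}=4\int\omega_tZ=0.$$
Hence $\Phi_{t+1}\ge\Psi_{t+1}(\theta_t+1)\ge\Phi_t+1$. $\square$

**Lemma 3.5.** *Suppose that a play of length $t$ generated by Steps 1–3 admits $(p,1/s)$, where $s\ge1$. Let $K$ be any number with $K\ge s^2\|p\|^2$.*

(i) *Under (P1), there is $K_0$, depending only on $\lambda$, such that $t\le K+c\,\lambda(K)\log^3K$ whenever $K\ge\max\{s,K_0\}$.*

(ii) *Under (P2), we have $t\le K+s+c\log(K+s+1)$.*

*Proof.* Put $\Delta_r=(r-g_r)_+$. Then $\Delta_0=0$ and $\Delta_{r+1}\le\Delta_r+1$, since $g_r$ is nondecreasing.

Within the $i$th epoch, the sets $\mathcal K_r$ can only shrink. So the epoch splits into at most $n_i$ intervals on which $\mathcal K_r$ is constant and nonempty, possibly followed by one on which it is empty. On the latter, $\Delta_r=0$. On each of the former, Lemma 3.4 and (7) show that $\Delta_r$ exceeds its initial value by at most $c\,n_i\log(\sigma_{n_i}T_i)$.

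The vector $sp$ is feasible for $\varphi_t(s)$, so $\varphi_t(s)\le K$. Summing over the epochs, we find that for $t$ in the $j$th epoch and every $k\le\nu$,
$$t\le g_t+\Delta_t\le K+\frac s{\sigma_k}+T_{k-1}+c\sum_{i=1}^jn_i^2\log(\sigma_{n_i}T_i).\tag{9}$$

(i) Take the least $k$ with $\sigma_k\ge s$. If $k=1$, then $T_{k-1}=0$. If $k\ge2$, then for large $K$
$$\lambda(2^{k-3})<\log s\le\log K=\lambda(\lambda(K)),$$
so $T_{k-1}=2^{k-1}<4\lambda(K)$.

Apply (9) to the first $t'=\min\{t,\lfloor2K\rfloor\}$ rounds. The epoch $j$ of $t'$ satisfies $2^{j-2}\le K$, so the sum in (9) is at most $j^3(\lambda(K)+j)$. By Lemma 2.7, for large $K$,
$$t'\le K+c\,\lambda(K)\log^3K<\lfloor2K\rfloor.$$
Thus $t'=t$, and (i) follows.

(ii) Here the sum in (9) is at most $2\log T_j\le4\log(t+2)$. So $t\le K+s+c\log(t+2)$. This first gives $t\le c(K+s)$, and substituting back gives (ii). $\square$

We turn to the lower bound, which we prove in a model that gives the method more information. A *deterministic first-order method* for a convex function $f:H\to\mathbb R$ queries points $x_1,x_2,\dots$. At $x_t$ it receives $f(x_t)$ and one subgradient, and it then outputs a point $y_t$. Queries and outputs are arbitrary functions of the answers received so far.

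**Lemma 3.6.** *Let $H$ be infinite-dimensional, $R>0$ and $\delta\in(0,1)$. For every deterministic first-order method there are arbitrarily large numbers $K$ with the following property. For some $1$-Lipschitz convex $f$ with a minimizer $p$ of norm at most $R$, and some choice of subgradients,*
$$\min\{f(x_t),f(y_t)\}\ge f(p)+\frac R{\sqrt K}\qquad\text{for all }t\le\big\lceil K+\lambda(2K)^{1-\delta}\big\rceil.$$

*Proof.* For a large number $X$, put
$$n=\lceil\lambda(X)^{1-\delta}\rceil+4,\qquad M=\Big\lfloor\frac X{4n}\Big\rfloor,\qquad T=nM,\qquad a=\frac1{12T^2}.$$
For $0\le i\le n$, put
$$\gamma_i=\frac{a^{2(n-i)}R}{\sqrt{T+2}},\qquad b_i=\frac{\gamma_i}{1-3a\sqrt T}.$$
Then $b_i/a=ab_{i+1}$ for $i<n$. Since $6a\sqrt T\le1/(T+1)$, we also have
$$b_i^2\le(1+1/T)\gamma_i^2.\tag{10}$$

*First stage.* We keep a list of affine *pieces* $x\mapsto-(1-a)\langle u,x\rangle-b$ with orthonormal directions $u$. Initially there is one piece, with $b=0$. The stage runs through phases $i=0,1,\dots$. In phase $i$, a query $x$ is treated as follows.

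- If $\|x\|>b_i/a$, the query is *long*. We add a piece with $b=b_i$, whose direction is orthogonal to all earlier directions and to all queries so far, including $x$.
- If $\|x\|\le b_i/a$, the query is *short*. We add nothing and pass to phase $i+1$.

In both cases we return the value $a\|x\|$ plus the maximum of the current pieces at $x$. The returned subgradient is $ax/\|x\|$ (read as $0$ if $x=0$) plus the gradient of a maximal piece.

The stage ends as soon as some phase $j<n$ has received $M$ long queries, or phase $j=n$ is reached. Put $E=M$ in the first case and $E=n$ in the second. Let $k$ be the number of pieces present at the start of phase $j$. Then $k\le1+n(M-1)\le T$, and the stage contains at least $k-1+E$ queries.

Let $V$ be the span of all queries and directions of this stage. Let $f_1(x)$ be $a\|P_Vx\|$ plus the maximum of all the pieces at $x$. This function is convex and $1$-Lipschitz. We check that it agrees with our answers.

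- At a long query of phase $i$, the current maximum is at least $-b_i$, while every later piece has value at most $-b_i$. The returned value is positive.
- At a short query $x$ of phase $i<j$, the initial piece is at least $-\|x\|\ge-ab_{i+1}$, while every later piece has value at most $-b_{i+1}$. The returned value is at least $-ab_j$.

As the queries lie in $V$, all returned values and subgradients are valid for $f_1$. All returned values are at least $-ab_j$.

Let $p_1$ be $b_j$ times the sum of the first $k$ directions. Every piece is at most $-(1-a)b_j$ at $p_1$. Using $\sqrt k+2\le3\sqrt T$ and (10), we obtain
$$f_1(p_1)\le(a\sqrt k-1+a)b_j\le-ab_j-\gamma_j,\qquad\|p_1\|^2\le(k+1)\gamma_j^2.\tag{11}$$

*Second stage.* Put $K=R^2/\gamma_j^2\ge T+2$. For each of the next $\lfloor K\rfloor-k-2$ queries, introduce a function $x\mapsto-\langle v,x\rangle-ab_j$. Here the unit vector $v$ is orthogonal to $V$, to the earlier vectors $v$, and to all queries so far, including the current one. Answer with the value and a subgradient of the maximum of $f_1$ and the functions introduced so far. After the last of these queries, introduce one more such function, with $v$ also orthogonal to all outputs so far.

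Let $f$ be the maximum of $f_1$, these $\lfloor K\rfloor-k-1$ functions, and the constant $-ab_j-\gamma_j$. Each new function equals $-ab_j$ at every query made up to its introduction. So all answers remain valid for $f$. The last function shows that $f\ge-ab_j$ at all queries and outputs so far.

Put $p=p_1+\gamma_j\sum v$, where the sum runs over the second-stage directions. By (11),
$$f(p)=-ab_j-\gamma_j=\min f,\qquad\|p\|^2\le\lfloor K\rfloor\gamma_j^2\le R^2.$$
Thus the queries and outputs have error at least $\gamma_j=R/\sqrt K$ during at least
$$(k-1+E)+(\lfloor K\rfloor-k-2)\ge K+E-4$$
rounds.

*Size of the excess.* By Lemma 2.7, $n=X^{o(1)}$. Hence $M=X^{1-o(1)}$, and $K\ge T+2\to\infty$ as $X\to\infty$. For large $X$ we have $2(T+2)\le X$ and $1/a\le X^2$.

If $j=n$, then $2K\le X$, and so
$$E-4=n-4\ge\lambda(X)^{1-\delta}\ge\lambda(2K)^{1-\delta}.$$

If $j<n$, then $2K\le X^{8n+1}$. By Lemma 2.7, for large $X$,
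$$\lambda(\lambda(2K))=\log(2K)\le(8n+1)\log X\le\lambda(X).$$
Hence $\lambda(2K)\le X$, and $E-4=M-4\ge X^{1-\delta}\ge\lambda(2K)^{1-\delta}$.

In both cases the number of rounds is an integer not less than $K+\lambda(2K)^{1-\delta}$. $\square$

We can now prove the main theorem.

**Theorem 3.7.** *Let $\lambda$ be a half-logarithm, and let $N$ and $K$ be as in Definition 2.2.*

(i) *Let $A:H\to H$ be monotone and Lipschitz, and let $S_1,\dots,S_m$ be $\kappa$-demicontractive and satisfy the endpoint condition. Suppose that $\Gamma$ has a point of norm at most $R$, where $R\ge\varepsilon$. If $K\ge K_0(\lambda)$, then Algorithm 3.1 with (P1) satisfies*
$$N\le K+c\,\lambda(K)\log^3K=K+\lambda(K)^{1+o(1)}.$$

(ii) *Let $H$ be infinite-dimensional, and fix $R,\varepsilon>0$ and $\delta\in(0,1)$. Consider any deterministic method, which may depend on $R$ and $\varepsilon$ but is not given $\kappa$. There are values of $\kappa$ arbitrarily close to $1$, and for each of them a smooth problem whose solution has norm at most $R$, on which*
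$$N\ge K+\lambda(K)^{1-\delta}.$$

*Proof.* (i) Let $p\in\Gamma$ with $\|p\|\le R$, and put $s=1/(1-\kappa)$. By Lemma 2.3, as long as the tests fail, the play admits $(2p/\varepsilon,1/s)$. We have $K\ge s^2\|2p/\varepsilon\|^2$ and $K\ge4s^2\ge s$. Apply Lemma 3.5(i) and Lemma 2.7.

(ii) The method defines a strategy by Remark 2.5(i). The strategy in turn defines a first-order method: on receiving a subgradient $\xi_t$, pass $e_t=-\xi_t/\|\xi_t\|$ to the strategy and output $x_t$. If $\xi_t=0$, pass a fixed unit vector instead.

Take $K$, $f$ and $p$ from Lemma 3.6, and put $\gamma=R/\sqrt K$. In the rounds covered by that lemma,
$$\langle-\xi_t,p-x_t\rangle\ge f(x_t)-f(p)\ge\gamma,\qquad0<\|\xi_t\|\le1.$$
So the play admits $(p,\gamma)$. For large $K$, the number $\kappa=1-2\gamma/\varepsilon$ lies in $[0,1)$, and it tends to $1$ as $K\to\infty$. With this $\kappa$, the number $K$ is the one in Definition 2.2. Remark 2.5(i) now supplies the required smooth problem. $\square$

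Combining Theorem 3.7 with Lemma 2.7 gives a statement that does not mention $\lambda$.

**Corollary 3.8.** *Let $H$ be infinite-dimensional, and fix $R\ge\varepsilon>0$. On the problems of Theorem 3.7(i), there is a deterministic method that is not given $\kappa$ and guarantees $N\le K+K^{o(1)}$ as $\kappa\to1$. No such method guarantees $N\le K+O((\log K)^r)$ for any fixed $r$.*

The cost is smaller when $\kappa$ stays away from $1$.

**Theorem 3.9.** *Let $0\le\kappa_1<\kappa_2<1$.*

(i) *Let $A$ and $S_1,\dots,S_m$ be as in Theorem 3.7(i), with $\kappa\le\kappa_2$, and let $\Gamma$ have a point of norm at most $R$. For $K\ge2$, Algorithm 3.1 with (P2) satisfies $N\le K+O(\log K)$, with a constant depending only on $\kappa_2$.*

(ii) *Let $H$ be infinite-dimensional and $K\ge2$ an integer. For every deterministic method that is given neither $\kappa$ nor $R$, there is a smooth problem with $\kappa\in[\kappa_1,\kappa_2]$ and this value of $K$ on which*
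$$N\ge K+\tfrac12\log_2K-O(1),$$
*with a constant depending only on $\kappa_1$ and $\kappa_2$.*

*Proof.* Part (i) follows from Lemmas 2.3 and 3.5(ii), as in the previous proof.

For (ii), answer the first $K$ points of the associated strategy by orthonormal vectors $e_t\perp x_t$. Put $u=K^{-1/2}\sum_{t\le K}e_t$. The play admits $(\gamma\sqrt K\,u,\gamma)$ for every $\gamma>0$. We keep a closed interval of admitted values of $\gamma$, starting with $[(1-\kappa_2)\varepsilon/2,(1-\kappa_1)\varepsilon/2]$. Its logarithmic length is $l_0=\log\frac{1-\kappa_1}{1-\kappa_2}$.

At a further point $x$, the answer $u$ retains those $\gamma$ with $\gamma(\sqrt K-1)\ge\langle u,x\rangle$. The answer $-u$ retains those with $\gamma(\sqrt K+1)\le\langle u,x\rangle$. If $\langle u,x\rangle\le0$, the first answer retains every $\gamma$. Otherwise the two ranges are separated by an open gap of logarithmic length
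$$h=\log\frac{\sqrt K+1}{\sqrt K-1}\le\frac2{\sqrt K-1}.$$
So from an interval of logarithmic length $l\ge h$, one answer retains an interval of length $l'$ with $l'+h\ge(l+h)/2$. The play can therefore be continued for
$$\lfloor\log_2(1+l_0/h)\rfloor\ge\tfrac12\log_2K-O(1)$$
further rounds. Choose a remaining $\gamma$, put $\kappa=1-2\gamma/\varepsilon$ and $R=\gamma\sqrt K$, and apply Remark 2.5(i). $\square$

**Remark 3.10.** On a smooth problem, an iteration of Algorithm 1.1 evaluates $S_1$ once, at $y_n$. Both lower bounds therefore apply to its residuals $\|y_n-S_1y_n\|$, under any deterministic rule that selects the weights, inertia and viscosity parameters from the observed data.

## 4 Application to convex minimization

Consider $G$-Lipschitz convex functions on $H$ that have a minimizer of norm at most $R$. In this section $N$ denotes the number of queries. Recall that a method designed for a given $N$ can guarantee the error $GR/\sqrt{N+1}$ [7]. The next theorem shows how many queries are lost when a single method must serve every $N$.

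**Theorem 4.1.** *Let $\lambda$ be a half-logarithm, and fix $G,R>0$.*

(i) *There is a deterministic first-order method, using $R$ but not $N$, such that for all $N\ge N_0(\lambda)$ and all functions in this class,*
$$f(y_N)-\min f\le\frac{GR}{\sqrt{N-c\,\lambda(N)\log^3N}}.$$

(ii) *Let $H$ be infinite-dimensional and $\delta\in(0,1)$. Consider any deterministic first-order method, which may use $G$ and $R$ but not $N$. There are arbitrarily large $N$ such that, for some function in the class and some choice of subgradients,*
$$f(y_N)-\min f\ge\frac{GR}{\sqrt{N-\lambda(N)^{1-\delta}}}.$$

*Proof.* By scaling, assume that $G=R=1$.

(i) Run Steps 1–3 under (P1), with $e_t=-\xi_t/\|\xi_t\|$ for the subgradient $\xi_t$ received at $x_t$. Output the best point queried so far. If some $\xi_t=0$, a minimizer has been found.

Let $p$ be a minimizer with $\|p\|\le1$, and let $K\ge\max\{1,K_0\}$. If $f(y_N)-f(p)\ge K^{-1/2}$, then the play of length $N$ admits $(p,K^{-1/2})$. Lemma 3.5(i), with $s=\sqrt K$, gives
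$$N\le K+c_1\lambda(K)\log^3K$$
for an absolute constant $c_1$. For large $N$, this inequality fails at $K=N-(c_1+1)\lambda(N)\log^3N$, which proves (i).

(ii) Take $K$ and $f$ from Lemma 3.6, and put $N=\lceil K+\lambda(2K)^{1-\delta}\rceil$. For large $K$ we have $N\le2K$, so $K\le N-\lambda(N)^{1-\delta}$. The error of $y_N$ is at least $K^{-1/2}$, which proves (ii). $\square$

## 5 Concluding remarks

We have determined how far the self adaptivity of [3] extends to the demicontractive constant, for deterministic methods and in terms of the number of tests. We close with the scope of the results.

(i) Unlike condition (1), Algorithm 3.1 uses no information on $\kappa$. Its guarantee concerns the first test point with small residuals. We make no claim that its test points converge strongly.

(ii) The obstructions in [8, 9] rule out exact optimality at every $N$ for methods with predetermined coefficients. Theorem 4.1(ii) covers all deterministic first-order methods in infinite dimension and shows that the loss is not bounded by any power of $\log N$. Part (i) matches this loss up to the exponent $1+o(1)$.

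(iii) Theorems 3.7(ii) and 4.1(ii) hold along sequences that depend on the method. This is unavoidable, since a method can be tuned to any single value of $\kappa$ or $N$.

(iv) Algorithm 3.1 stores all cuts, assumes exact projections and integrals, and has very large constants. It establishes the complexity bound and is not proposed for computation. Our lower bounds use adaptive adversaries, and we leave the randomized case open.
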